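# Fluctuations of Stochastic Composite Mirror Descent: Almost Optimal Bounds in Dimension and Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how often the model trained by stochastic composite mirror descent on $\mathbb R^d$ can change by a fixed amount. We work under the conditions of Lei and Tang (convex self-bounding losses with a minimizer, and small, non-increasing, square-summable step sizes), with a strongly convex mirror map of at most quadratic growth. Let $\tau_T$ be the sum of the first $T$ step sizes. For a fixed jump size and confidence level, we show that the first $T$ iterates make $O(\min\{d\log d,\sqrt{\log\tau_T}\})$ jumps. For the Euclidean mirror map, the prediction at any bounded input makes $O(1)$ jumps, whatever $d$ and $T$ are. Our main result is that this improvement fails for every $p$-norm divergence with $1<p<2$. For each non-summable, non-increasing step size sequence, we construct a noiseless Lipschitz problem on which one prediction changes sign $\Omega(\min\{d,\sqrt{\log\tau_T}\})$ times, with a margin depending only on $p$. The dependency on the horizon is therefore optimal, and that on the dimension is optimal up to a logarithmic factor.

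## 1 Introduction

Stochastic gradient descent (SGD) is often run long after the objective has become small. A convex objective can be nearly flat on a large region, so the model may keep moving during this phase, and its prediction at a given input may be reversed again and again.

Stochastic composite mirror descent (SCMD) generalizes SGD to non-Euclidean geometries and regularized objectives [7]. Lei and Tang [13] analyzed it without bounded subgradients. For square-summable step sizes, they proved that the iterates stay in a ball of radius $O(\sqrt{\log (T/\delta)})$ with probability $1-\delta$, and that the Bregman distance to a minimizer converges almost surely. Their bounds contain no explicit dimension factor, and they have the same form for SGD and for the $p$-norm divergences.

Three questions remain about how far these results can be strengthened. Firstly, they allow the iterates to travel along a Bregman sphere, and they do not say how much travel is possible. Secondly, the general bounds on such travel that we know of are at least exponential in the dimension, even for deterministic gradient descent [10, 14]. Thirdly, it is unclear whether the choice of geometry remains harmless when we look at predictions instead of objective values.

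In this paper, we address these questions by counting jumps of a fixed size. Under the assumptions of Section 3, we bound their number by an almost linear function of the dimension, and also by the square root of the logarithm of the horizon. In the Euclidean case, we bound the jumps of all predictions independently of both. We then construct examples showing that no $p$-norm divergence with $1<p<2$ shares this property. The examples match the general bound up to a factor $\log d$, and they also apply to the weighted average of iterates used in [13].

Section 2 defines the algorithm and its fluctuations. Sections 3 and 4 state upper and lower bounds. Section 5 discusses earlier work, and Section 6 concludes. All proofs are in the Supplementary Material.

## 2 Stochastic Composite Mirror Descent

Let $\|\cdot\|$ be a norm on $\mathbb R^d$ with dual norm $\|\cdot\|_*$. The objective is $\phi(w)=\mathbb E_z[f(w,z)]+r(w)$. A differentiable mirror map $\Psi$ defines the Bregman distance $D_\Psi(y,w)=\Psi(y)-\Psi(w)-\langle y-w,\nabla\Psi(w)\rangle$. Given i.i.d. examples $z_t$, step sizes $\eta_t>0$ and a measurable choice of subgradients $f'$, SCMD starts from $w_1=0$ and sets
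$$w_{t+1}=\arg\min_w\ \eta_t\big[\langle w-w_t,f'(w_t,z_t)\rangle+r(w)\big]+D_\Psi(w,w_t).\tag{2.1}$$
We write $\tau_T=\sum_{t\le T}\eta_t$ and $\bar w_T=\tau_T^{-1}\sum_{t\le T}\eta_tw_t$. For $1<p\le2$, the $p$-norm divergence $\Psi_p=\frac12\|\cdot\|_p^2$ is $(p-1)$-strongly convex with respect to $\|\cdot\|_p$. We put $q=p/(p-1)$.

The number of *$\epsilon$-jumps* $N_\epsilon(T)$ is the largest $K$ for which there are times
$$s_1<t_1\le s_2<t_2\le\cdots\le s_K<t_K\le T\quad\text{with}\quad\|w_{t_j}-w_{s_j}\|\ge\epsilon\ \text{ for all }j.$$
For an input $x$, we define $N_\epsilon(x,T)$ in the same way with the condition $|\langle w_{t_j}-w_{s_j},x\rangle|\ge\epsilon$. Thus $N_\epsilon(x,T)\le N_\epsilon(T)$ if $\|x\|_*\le1$.

A real sequence makes $K$ *flips with margin $\epsilon$* if, at some $K+1$ increasing times, it lies alternately in $[\epsilon,\infty)$ and $(-\infty,-\epsilon]$. Every flip is a jump.

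## 3 Upper Bounds

We use the following assumptions throughout this section.

**Assumption 1.** The functions $f(\cdot,z)$ and $r$ are convex and non-negative on $\mathbb R^d$. For some $A>0$ and $B\ge0$, all their subgradients satisfy
$$\|f'(w,z)\|_*^2\le Af(w,z)+B,\qquad\|r'(w)\|_*^2\le Ar(w)+B.$$
Moreover, $\sup_zf(0,z)+r(0)\le C_0$, and $\phi$ has a minimizer $w^*$ with $\|w^*\|\le R_0$.

**Assumption 2.** For some $\sigma,L>0$ and all $y,w$, we have $D_\Psi(y,w)\ge\frac\sigma2\|y-w\|^2$ and $D_\Psi(w,0)\le\frac L2\|w\|^2$.

**Assumption 3.** We have $\eta_{t+1}\le\eta_t\le\sigma/(2A)$ and $S:=\sum_t\eta_t^2<\infty$.

The only addition to the conditions of [13, Theorem 3] is the growth bound involving $L$, which $\Psi_p$ satisfies with $L=1$. In the upper bounds and their proofs, $C$ denotes constants depending only on $A,B,C_0,R_0,\sigma,L$ and $S$. Define
$$\Delta_t=f'(w_t,z_t)-\mathbb E_z[f'(w_t,z)],\qquad e_t=\sigma^{-1}\eta_t^2\big(Af(w_t,z_t)+Ar(w_t)+2B\big).$$
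The next lemma collects what we need from Lemmas 1, 2 and A.3 of [13].

**Lemma 1** ([13]). *For every $y\in\mathbb R^d$ and every $t$,*
$$D_\Psi(y,w_{t+1})-D_\Psi(y,w_t)\le\eta_t\big(\phi(y)-\phi(w_t)\big)+n_t(y),\tag{3.1}$$
*where $n_t(y)=\eta_t\langle y-w_t,\Delta_t\rangle+e_t$. On every sample path, $\sum_te_t\le C$ and $\eta_t\|w_t\|^2\le C$. Furthermore, $\|\Delta_t\|_*^2$, $\phi(w_t)$ and $e_t/\eta_t^2$ are all at most $C(1+\|w_t\|^2)$.*

### 3.1 General Mirror Maps

Our idea is to take $y$ in (3.1) to be a *later* iterate with a smaller objective value. This shows that each primal jump is almost orthogonal to the earlier dual jumps, and a volume argument limits the length of such a sequence. A second argument compares iterates across windows of geometrically growing length. Theorems 2 and 3 are proved in Supplementary Material B.

**Theorem 2.** *Let Assumptions 1–3 hold, let $\epsilon,\delta\in(0,1]$, and put $H=\log\frac e{\epsilon\delta}$. With probability at least $1-\delta$, for all $T$,*
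$$N_\epsilon(T)\le C\epsilon^{-6}H^5\min\Big\{d\log(ed),\ \sqrt{\log(e+\tau_T)}\Big\}.$$

**Remark 1.** The first bound does not involve $T$, so the iterates are almost surely a Cauchy sequence. Theorem 2 is thus a quantitative strengthening of the convergence of $D_\Psi(w^*,w_t)$ in [13, Theorem 6], under Assumptions 1–3.

### 3.2 The Euclidean Mirror Map

For $\Psi_2$, primal and dual jumps coincide. They are then almost orthogonal to each other, and no fixed input can correlate with many of them.

**Theorem 3.** *In the setting of Theorem 2, let $\Psi=\Psi_2$ and $\|\cdot\|=\|\cdot\|_2$. With probability at least $1-\delta$,*
$$\sup_T\ \sup_{\|x\|_2\le1}N_\epsilon(x,T)\le C\epsilon^{-6}H^4.$$

**Remark 2.** Both theorems also bound the flips of $\langle\bar w_t,x\rangle$. Indeed, a running average can pass from $-\epsilon$ to $\epsilon$ only if one of the new terms is at least $\epsilon$, and similarly in the other direction.

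## 4 Lower Bounds

Since the results of [13] treat all mirror maps alike, one might expect Theorem 3 to extend to $\Psi_p$ with a constant depending on $p$. The following theorem, proved in Supplementary Material C, rules this out.

**Theorem 4.** *For each $p\in(1,2]$ there are $\epsilon_p,C_p,K_p>0$ with the following property. Let $\{\eta_t\}$ be non-increasing with $\sum_t\eta_t=\infty$. There is a constant $C_\eta$, depending only on $p$ and the step sizes, such that for all integers $K\ge K_p$ and $d\ge9K$ we can find*

- *a convex piecewise linear $f:\mathbb R^d\to\mathbb R_+$ that is $1$-Lipschitz for $\|\cdot\|_p$ and vanishes at a point of norm at most $5$, and*
- *a time $T$ with $\tau_T\le C_\eta\exp(C_pK^2)$,*

*for which (2.1), with $\Psi=\Psi_p$, $f(\cdot,z)=f$ and $r=0$, satisfies the following.*

*(a) The function $f$ is differentiable at every iterate, and $N_{\epsilon_p}(T)\ge K$.*

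*(b) If $p<2$, there is an input with $\|x\|_q=1$ such that $\{\langle w_t,x\rangle\}_{t\le T}$ and $\{\langle\bar w_t,x\rangle\}_{t\le T}$ each make at least $K/3$ flips with margin $\epsilon_p$.*

The construction passes a bump of almost constant size along $K$ dual directions. These directions are centered and pairwise uncorrelated, and $O(K)$ coordinates suffice to hold them. They are also skewed. For $p<2$, the map from dual to primal variables turns skewness into a non-zero mean, which a single input detects.

**Corollary 5.** *Fix $p\in(1,2]$, $0<\epsilon\le\min\{1,\epsilon_p\}$, and non-increasing step sizes with $\sum_t\eta_t=\infty$ and $\sum_t\eta_t^2<\infty$. Let $\mathcal N_p(d,T)$ be the largest median of $N_\epsilon(x,T)$ for SCMD with $\Psi_p$, over all $\|x\|_q\le1$ and all problems satisfying Assumption 1 with $A=(p-1)/(2\eta_1)$, $B=1$ and $C_0=R_0=5$. Then $\mathcal N_2(d,T)=O(1)$. For $p<2$ and all sufficiently large $d$ and $T$,*
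$$c\min\big\{d,\sqrt{\log\tau_T}\big\}\le\mathcal N_p(d,T)\le c'\min\big\{d\log d,\sqrt{\log\tau_T}\big\},$$
*where $c,c'>0$ do not depend on $d$ or $T$.*

The upper bounds are Theorems 2 and 3 with $\delta=1/4$. The lower bound is Theorem 4 with the largest $K$ permitted by $d$ and $\tau_T$.

**Remark 3.** For the schedules $\eta_1t^{-\vartheta}$ with $\frac12<\vartheta<1$ and $\eta_1(t\log^\beta(et))^{-1/2}$ with $\beta>1$ considered in [13], $\log\tau_T$ has order $\log T$. In high dimension, the worst-case number of flips then has exact order $\sqrt{\log T}$ for every $p<2$, while it is bounded for $p=2$.

## 5 Related Work and Discussions

### 5.1 Convergence of Iterates

Convergence of mirror descent iterates with square-summable steps was proved in finite dimension in [6], without a quantitative bound. In reflexive spaces, the weak convergence theorem of [5] requires a unique solution or a weak continuity condition on the gradient of the mirror map. Theorem 4 exhibits an obstruction of this kind in finite dimension and measures its size.

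Counting fluctuations is a classical substitute for rates in martingale and ergodic theory; see [1]. Quantitative results are known for the scalar Robbins–Siegmund theorem [15] and, through moduli of total boundedness, for Fejér monotone sequences [12]. We are not aware of earlier horizon-free jump bounds for SCMD that are polynomial in $d$, or of a dimension-free bound like Theorem 3.

Our Lemma A.1 is the variance-offsetting argument of [13], with a maximal inequality replacing the union bound. Our Lemma A.3 is a volumetric variant of the potential argument for the eluder dimension of linear functions [17].

### 5.2 Path Lengths

A path of length $\ell$ has at most $\ell/\epsilon$ jumps. For Euclidean gradient flow and descent on general convex functions, the length bounds of [10, 14] are at least exponential in $d$. For quadratics with condition number $\kappa$, the order $\min\{\sqrt d,\sqrt{\log\kappa}\}$ was obtained in [10]. The classical estimate on $\int t\|\dot w(t)\|_2^2\,dt$ for gradient flow [4] gives length $O(\sqrt{\log T})$ on $[1,T]$, which is a continuous analogue of our horizon bound. Length bounds do not extend to our setting, because stochastic trajectories typically have infinite length.

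### 5.3 Counterexamples

Passing mass along successive coordinates is the idea behind the examples of Baillon [2], Güler [9] and Hundal [11], in which Euclidean methods converge weakly but not in norm. Skewed two-valued functions were used by Opial [16] to distinguish $L^p$ from Hilbert spaces. The realization of suitable curves as gradient trajectories of convex functions was studied in [8]. Our construction combines these ideas while keeping the dimension linear in $K$ and $\log\tau_T$ quadratic in $K$. The non-convergent mirror descent example in [3] has a different cause, namely the behavior of the mirror map at the boundary of its domain.

## 6 Conclusions

Under Assumptions 1–3, the guarantees of [13] can be strengthened to a bound on the fluctuations of predictions. For the Euclidean mirror map, this bound is free of the dimension and the horizon. For every $p$-norm divergence with $1<p<2$, it must depend on one of them, and we determined the dependency up to a factor $\log d$.

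We do not know whether that factor is necessary, and we have not optimized the powers of $\epsilon$ and $H$. Our hard objective depends on the step size sequence. It would be interesting to find one that works for all schedules.

## References

[1] J. Avigad and J. Rute. Oscillation and the mean ergodic theorem for uniformly convex Banach spaces. *Ergodic Theory Dynam. Systems*, 2015.

[2] J.-B. Baillon. Un exemple concernant le comportement asymptotique de la solution du problème $du/dt+\partial\varphi(u)\ni0$. *J. Funct. Anal.*, 1978.

[3] J. Bolte and E. Pauwels. Curiosities and counterexamples in smooth convex optimization. arXiv:2001.07999.

[4] H. Brézis. *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland, 1973.

[5] M. N. Bùi and P. L. Combettes. Bregman forward-backward operator splitting. arXiv:1908.03878.

[6] T. T. Doan, S. Bose, D. H. Nguyen and C. L. Beck. Convergence of the iterates in mirror descent methods. arXiv:1805.01526.

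[7] J. Duchi, S. Shalev-Shwartz, Y. Singer and A. Tewari. Composite objective mirror descent. *COLT*, 2010.

[8] E. Durand-Cartagena and A. Lemenant. Self-contracted curves are gradient flows of convex functions. *Proc. AMS*, 2019.

[9] O. Güler. On the convergence of the proximal point algorithm for convex minimization. *SIAM J. Control Optim.*, 1991.

[10] C. Gupta, S. Balakrishnan and A. Ramdas. Path length bounds for gradient descent and flow. *JMLR*, 2021.

[11] H. Hundal. An alternating projection that does not converge in norm. *Nonlinear Anal.*, 2004.

[12] U. Kohlenbach, L. Leuştean and A. Nicolae. Quantitative results on Fejér monotone sequences. *Commun. Contemp. Math.*, 2018.

[13] Y. Lei and K. Tang. Stochastic composite mirror descent: optimal bounds with high probabilities. *NeurIPS*, 2018.

[14] P. Manselli and C. Pucci. Maximum length of steepest descent curves for quasi-convex functions. *Geom. Dedicata*, 1991.

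[15] M. Neri and T. Powell. A quantitative Robbins–Siegmund theorem. Preprint, 2024.

[16] Z. Opial. Weak convergence of the sequence of successive approximations for nonexpansive mappings. *Bull. AMS*, 1967.

[17] D. Russo and B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. *NeurIPS*, 2013.

# Supplementary Material

## A Technical Lemmas

In Sections A and B we fix $\epsilon,\delta$ and write $\psi_t=\phi(w_t)-\phi(w^*)$. Subtracting an affine function from $\Psi$ leaves (2.1) unchanged, so we assume $\Psi(w)=D_\Psi(w,0)$.

The conjugate $\Psi^*$ is then non-negative and $\sigma^{-1}$-smooth, and
$$\Psi^*(u)\ge\frac{\|u\|_*^2}{2L},\qquad\|\nabla\Psi^*(u)\|^2\le\frac2\sigma\Psi^*(u),\qquad\|\nabla\Psi(w)\|_*\le2L\|w\|.\tag{A.1}$$
The last inequality follows from the first and $\Psi^*(\nabla\Psi(w))\le\langle w,\nabla\Psi(w)\rangle$.

### A.1 Concentration Inequalities

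We use Ville's inequality: a non-negative supermartingale starting at $1$ ever exceeds $e^y$ with probability at most $e^{-y}$.

**Lemma A.1.** *There are a number $R$ with $1\le R^2\le CH$ and an event $\Omega_0$ of probability at least $1-\delta/4$ on which $\sup_t\|w_t\|^2$, $\sup_t\psi_t$ and $\sum_t\eta_t\psi_t$ are all at most $R^2$.*

*Proof.* Put $X_t=D_\Psi(w^*,w_t)$ and $\chi_t=\eta_t\langle w^*-w_t,\Delta_t\rangle$. By Lemma 1, $|\chi_t|\le C$. The conditional variance of $\chi_t$ satisfies
$$V_t\le\eta_t^2\|w_t-w^*\|^2\big(A\psi_t+A\phi(w^*)+B\big)\le C\eta_t\psi_t+C\eta_t^2X_t.$$
For a small constant $\lambda>0$ we therefore have $\lambda|\chi_t|\le1$ and
$$\lambda\sum_{k<t}V_k\le\tfrac12\sum_{k<t}\eta_k\psi_k+\tfrac12\max_{k<t}X_k.$$
Since $e^y\le1+y+y^2$ for $|y|\le1$, the process $\exp\sum_{k<t}(\lambda\chi_k-\lambda^2V_k)$ is a supermartingale. Sum (3.1) with $y=w^*$ and apply Ville's inequality. With probability at least $1-\delta/4$, for all $t\ge2$,
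$$X_t+\tfrac12\sum_{k<t}\eta_k\psi_k\le CH+\tfrac12\max_{k<t}X_k.$$
Induction bounds $X_t$, and then $\sum_k\eta_k\psi_k$, by $CH$. Strong convexity and Lemma 1 give the other bounds. $\square$

By Lemma 1, $\|\Delta_t\|_*\le G_t:=C(1+\|w_t\|)$. On $\Omega_0$ we have $G_t\le G:=C(1+R)$.

**Lemma A.2.** *Let $[a,b)$ be a deterministic interval with $b\le\infty$, let $S'=\sum_{a\le k<b}\eta_k^2$, and let $\kappa>0$. Let $y_k$ be vectors determined by $z_1,\dots,z_{k-1}$. There is a random variable $\mathcal E\ge0$ with $\Pr\{\mathcal E>y\}\le e^{-y}$ for all $y\ge0$ such that, on $\Omega_0$, for all $a<t\le b$,*
$$\sum_{k=a}^{t-1}\eta_k\langle y_k,\Delta_k\rangle\le\kappa\max_{a\le k<t}\|y_k\|^2+\frac{S'G^2}{2\kappa}\,\mathcal E.$$

*Proof.* We may assume $a<b$. Take $\lambda=2\kappa/(S'G^2)$. Let $\mathcal E$ be the supremum of the partial sums, including the empty one, of
$$\lambda\eta_k\langle y_k,\Delta_k\rangle-\tfrac12\lambda^2\eta_k^2\|y_k\|^2G_k^2.$$
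By Hoeffding's lemma, the exponentials of these sums form a supermartingale, which gives the tail bound. Dividing by $\lambda$ and using $G_k\le G$ gives the inequality. $\square$

### A.2 A Volume Inequality

**Lemma A.3.** *Suppose that $v_1,\dots,v_K,g_1,\dots,g_K\in\mathbb R^d$, with $K\ge1$, satisfy for all $j$*
$$\max_i\|v_j\|\|g_i\|_*\le\Lambda,\qquad\sum_{i<j}|\langle v_j,g_i\rangle|\le\Lambda,\qquad\langle v_j,g_j\rangle\ge\kappa>0.$$
*Then $K\le2m\log(2m)$, where $m=3d\Lambda/\kappa$.*

*Proof.* Let $Z_0$ be the dual ball of radius $\max_i\|g_i\|_*$, and let $Z_j=Z_{j-1}+[-g_j,g_j]$. On $Z_{j-1}$ we have $|\langle v_j,\cdot\rangle|\le2\Lambda$. Hence each chord of $Z_{j-1}$ parallel to $g_j$ has length at most $4\Lambda/\kappa$, measured in multiples of $g_j$. Passing to $Z_j$ lengthens each such chord by $2$. By Fubini's theorem,
$$\mathrm{vol}(Z_j)\ge\Big(1+\frac\kappa{2\Lambda}\Big)\mathrm{vol}(Z_{j-1}).$$
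Since $Z_K\subset(K+1)Z_0$ and $\kappa\le\Lambda$, it follows that $K\le m\log(K+1)$. Inserting $\log(K+1)\le\log(2m)+\frac{K+1}{2m}-1$ gives the claim. $\square$

## B Proofs for Upper Bounds

We first divide time into finitely many deterministic epochs with little noise. Set
$$\theta=\sigma\epsilon^2/256,\qquad\gamma=c\,\epsilon^2H^{-3/2},\qquad M_t=\sum_{k<t}\eta_k\Delta_k,$$
where $c\in(0,1)$ is chosen below. An *epoch* starting at $a$ consists of all $t\ge a$ with $\sum_{k=a}^{t-1}\eta_k^2\le\gamma^2$. The first epoch starts at $1$, and each further one starts right after its predecessor. The number of epochs is $Q\le1+S/\gamma^2$.

**Proposition B.1.** *For a sufficiently small constant $c$, we have $4\gamma R^2\le\theta$, and there is an event $\Omega_1\subset\Omega_0$ of probability at least $1-\delta/2$ on which*
$$R\|M_t-M_s\|_*\le\theta,\qquad\Big|\sum_{k=s}^{t-1}n_k(y)\Big|\le\theta\tag{B.1}$$
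*for all $s\le t$ in a common epoch and all $\|y\|\le R$.*

*Proof.* Put $H'=\log(12Q/\delta)$. We apply Lemma A.2 three times in each epoch, with $S'\le\gamma^2$. All $3Q$ variables $\mathcal E$ are at most $H'$, except with probability $\delta/4$. Let $\Omega_1$ be the intersection of this event with $\Omega_0$, and consider an epoch starting at $a$.

Taking $y_k=\pm w_k$ and $\kappa=\gamma\sqrt{H'}$ gives
$$\Big|\sum_{k=a}^{t-1}\eta_k\langle w_k,\Delta_k\rangle\Big|\le C\gamma R^2\sqrt{H'}.$$

Next let $Y_t=\Psi^*(M_t-M_a)$, and take $y_k=\nabla\Psi^*(M_k-M_a)$ and $\kappa=\sigma/4$. Smoothness and (A.1) give
$$Y_t\le\sum_{k=a}^{t-1}\eta_k\langle y_k,\Delta_k\rangle+\frac{\gamma^2G^2}{2\sigma}\le\tfrac12\max_{a\le k<t}Y_k+C\gamma^2R^2H'.$$
Hence $\|M_t-M_a\|_*\le C\gamma R\sqrt{H'}$. Finally, $\sum_{k=a}^{t-1}e_k\le C\gamma^2R^2$.

Both left-hand sides in (B.1), and also $4\gamma R^2$, are therefore at most
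$$C\gamma H\sqrt{H'}\le Cc\sqrt{\log(e/c)}\,\epsilon^2,$$
with $C$ independent of $c$. This is at most $\theta$ for small $c$. $\square$

We fix such a $c$, so that $Q\le C\epsilon^{-4}H^3$. Fewer than $Q$ jumps in any family have endpoints in different epochs. It remains to count jumps inside epochs.

For $t$ in an epoch starting at $a$, let $\hat t$ be the last minimizer of $k\mapsto\phi(w_k)$ on $[a,t]$. The map $t\mapsto\hat t$ is non-decreasing. On $\Omega_1$, summing (3.1) from $\hat t$ with $y=w_{\hat t}$ gives $D_\Psi(w_{\hat t},w_t)\le\theta$. Hence
$$\|w_t-w_{\hat t}\|\le\epsilon/4.\tag{B.2}$$

**Lemma B.2.** *On $\Omega_1$, let $(s_j,t_j)_{j\le K}$ be $\epsilon$-jumps in one epoch. Define*
$$v_j=w_{\hat t_j}-w_{\hat s_j},\qquad g_j=\nabla\Psi(w_{\hat t_j})-\nabla\Psi(w_{\hat s_j})+M_{\hat t_j}-M_{\hat s_j}.$$
*These vectors satisfy the conditions of Lemma A.3 with $\Lambda=CR^2$ and $\kappa=\sigma\epsilon^2/8$.*

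*Proof.* The first condition follows from (A.1) and (B.1). By (B.2), $\|v_j\|\ge\epsilon/2$, so
$$\langle v_j,g_j\rangle\ge\sigma\|v_j\|^2-\theta\|v_j\|\ge\sigma\epsilon^2/8.$$

For the remaining condition, define
$$b_k(y)=D_\Psi(y,w_k)-D_\Psi(y,w_{k+1})+n_k(y).$$
This function is affine in $y$, with slope $h_k=\nabla\Psi(w_{k+1})-\nabla\Psi(w_k)+\eta_k\Delta_k$.

Let $y$ be $w_{\hat s_j}$ or $w_{\hat t_j}$. For $a\le k<\hat s_j$ we have $\phi(y)\le\phi(w_k)$, so $b_k(y)\ge0$ by (3.1). These non-negative numbers sum to at most $D_\Psi(y,w_a)+\theta\le CR^2$. Therefore
$$\sum_{a\le k<\hat s_j}|\langle v_j,h_k\rangle|=\sum_{a\le k<\hat s_j}\big|b_k(w_{\hat t_j})-b_k(w_{\hat s_j})\big|\le CR^2.$$
The vectors $g_i$ with $i<j$ are sums of $h_k$ over disjoint subintervals of $[a,\hat s_j)$, which proves the condition. $\square$

*Proof of Theorem 2.* On $\Omega_1$, Lemmas A.3 and B.2 bound the number of jumps in each epoch by $C\epsilon^{-2}H^2d\log(ed)$. Multiplying by $Q$ gives the bound in terms of $d$.

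For the bound in terms of $\tau_T$, divide each epoch into *windows* $[a_i,a_{i+1}]$. Here $a_0$ is the start of the epoch, and $a_{i+1}$ is the first index with
$$\omega_i:=\sum_{a_i\le k<a_{i+1}}\eta_k\ge\gamma(1+\gamma)^i.$$
If the epoch contains no such index, this window is the last one and extends to the end of the epoch. Steps inside an epoch are at most $\gamma$, so $\omega_i\le2\gamma(1+\gamma)^i$. Consequently,
$$\omega_i\le2\gamma+2\gamma\sum_{l<i}\omega_l,\qquad\omega_i\le4\omega_{i-1}\quad(i\ge1).$$
Let $\varrho_i$ be the diameter of the set of iterates in window $i$. Call a window *inner* if it is neither first nor last in its epoch.

*Each window has small diameter.* We have $\psi_{\hat a_i}\le R^2$ and $\psi_{\hat a_i}\sum_{l<i}\omega_l\le R^2$. For $t$ in window $i$, summing (3.1) from $\hat a_i$ gives
$$D_\Psi(w_{\hat a_i},w_t)\le\theta+\omega_i\psi_{\hat a_i}\le\theta+4\gamma R^2\le2\theta.$$
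Hence $\varrho_i\le\epsilon/4$.

*The diameters are square-summable.* Take an inner window $i$ and an index $s\in[a_{i-1},a_i)$. Put $S_i=\sum_{a_{i-1}\le k<a_{i+1}}\eta_k^2$ and $Y_t=D_\Psi(w_s,w_t)$. Apply Lemma A.2 on $[s,a_{i+1})$ with $y_k=w_s-w_k$ and $\kappa=\sigma/4$, and call the resulting variable $\mathcal E_s$. By (3.1), for $s<t\le a_{i+1}$,
$$Y_t\le5\omega_{i-1}\psi_s+\tfrac12\max_{s\le k<t}Y_k+CR^2S_i(1+\mathcal E_s).$$
It follows that
$$\varrho_i^2\le C\omega_{i-1}\psi_s+CR^2S_i(1+\mathcal E_s).$$
Average over $s$ with weights $\eta_s/\omega_{i-1}$, and sum over the inner windows of all epochs. This gives
$$\sum\varrho_i^2\le CR^2\Big(1+\sum_s\nu_s\mathcal E_s\Big),$$
where the deterministic weights $\nu_s=S_i\eta_s/\omega_{i-1}$ sum to at most $2S$.

Since $\mathbb E e^{\mathcal E_s/2}\le2$, Jensen's inequality gives $\mathbb E\exp\big(\sum_s\nu_s\mathcal E_s/(4S)\big)\le2$. Thus $\sum\varrho_i^2\le CH^2$ on $\Omega_1$, outside an event of probability $\delta/4$.

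*Counting jumps.* Consider a jump inside an epoch. The windows containing its first and last steps contribute at most $\epsilon/2$ to its size. The inner windows between them therefore have total diameter at least $\epsilon/2$. Different jumps use different windows in this way.

An inner window contained in $[1,T]$ satisfies $\gamma(1+\gamma)^i\le\tau_T$. So there are at most $2Q\gamma^{-1}\log(1+\tau_T/\gamma)$ of them. By the Cauchy–Schwarz inequality,
$$N_\epsilon(T)\le Q+\frac{CH}\epsilon\sqrt{Q\gamma^{-1}\log(1+\tau_T/\gamma)}\le C\epsilon^{-4}H^4\sqrt{\log(e+\tau_T)}.$$
None of the events used depends on $T$. $\square$

*Proof of Theorem 3.* Work on $\Omega_1$. Let $\|x\|_2\le1$, and consider $K$ jumps of $\langle w_t,x\rangle$ in one epoch. They are also $\epsilon$-jumps in norm, so Lemma B.2 applies.

By (B.2), we can choose signs $\varsigma_j$ with $\varsigma_j\langle v_j,x\rangle\ge\epsilon/2$. Since $\nabla\Psi_2$ is the identity, $\|g_i-v_i\|_2\le\theta/R$, and so $|\langle v_j,v_i\rangle|\le|\langle v_j,g_i\rangle|+2\theta$. Hence
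$$\frac{K^2\epsilon^2}4\le\Big\|\sum_j\varsigma_jv_j\Big\|_2^2\le K(4R^2+2\Lambda)+2\theta K^2.$$
Here $\theta\le\epsilon^2/256$, which gives $K\le CH/\epsilon^2$. Summing over the epochs and adding the jumps between epochs completes the proof. $\square$

## C Proofs for Lower Bounds

In this section, constants and $O(\cdot)$ terms depend only on $p$ unless stated otherwise. Let $\Phi=\frac12\|\cdot\|_q^2$ and
$$J(u)=\nabla\Phi(u)=\|u\|_q^{2-q}\big(\mathrm{sgn}(u_j)|u_j|^{q-1}\big)_j,\qquad J(0)=0.$$
The map $J$ is the inverse of $\nabla\Psi_p$. It is strictly monotone, it is $(q-1)$-Lipschitz from $\ell_q$ to $\ell_p$, and $\|J(u)\|_p=\|u\|_q$. With $r=0$, the iteration (2.1) becomes
$$u_1=0,\qquad u_{t+1}=u_t-\eta_tf'(w_t),\qquad w_t=J(u_t).$$

We first construct a path in $\mathbb R^{K+3}$, with coordinates $0,\dots,K+2$. We then build an objective whose iterates follow this path. Finally, we embed the problem in $\mathbb R^d$ so that one input detects the movement.

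### C.1 The Path

Let $\beta(y)=\max\{0,y(3-y)\}^3$. This function is $C^2$ on $\mathbb R$ and strictly log-concave on $(0,3)$. Define
$$c_j(s)=\frac{\beta(j-s)}{\big(\sum_{i\in\mathbb Z}\beta(i-s)^q\big)^{1/q}}.$$
The vector $c(s)$ has unit $q$-norm and is supported on the two or three integers in $(s,s+3)$. It is a $C^2$ function of $s$, and $c(s+1)$ is a shift of $c(s)$.

Let $\mathbf e_0$ be the unit vector of coordinate $0$. For $s\in[0,K]$, put $a(s)=e^{-s/K}$ and $u(s)=4\mathbf e_0+a(s)c(s)$. For $j\ge1$,
$$J(u(s))_j=\alpha(s)c_j(s)^{q-1},\qquad\alpha(s):=\big(4^q+a(s)^q\big)^{\frac{2-q}q}a(s)^{q-1}\ge5^{2-q}e^{1-q}.\tag{C.1}$$
The function $\alpha$ is non-increasing, because it is the derivative of the convex function $a\mapsto\frac12(4^q+a^q)^{2/q}$ evaluated at $a(s)$.

For an integer $n\ge1$, let $h=1/(nK)$, $N=nK^2$ and $s_k=kh$. Let $U$ be the piecewise linear interpolation of $u$ at $s_0,\dots,s_N$. Write $\dot U_k$ for its slope on $[s_{k-1},s_k]$, and set $W=J\circ U$.

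**Lemma C.1.** *There are constants $0<c_1\le C_1$ and $n$ such that the following holds for all sufficiently large $K$. Away from the breakpoints,*
$$\langle\dot W(s),\dot U(s)\rangle\ge c_1,\qquad|\langle\dot W(s),\dot U(t)\rangle|\le C_1.\tag{C.2}$$
*For $1\le k\le N$ and $s\ge s_k$,*
$$\langle W(s)-W(s_k),\dot U_k\rangle\ge c_1\min\{s-s_k,h\}.\tag{C.3}$$

*Proof.* On the support of $c(t)$, the numbers $c_j(t)^q$ form a probability distribution. Under this distribution, $\dot c_j(t)/c_j(t)$ has mean zero. It is strictly increasing in $j$, by strict log-concavity. Off the support, $\dot c_j(t)=0$.

*Nearby points.* Since $\sum_jc_j^{q-1}\dot c_j=0$,
$$\big\langle\nabla^2\Phi(u(s))\dot c(s),\dot c(s)\big\rangle=(q-1)\Big(\frac{a(s)}{\|u(s)\|_q}\Big)^{q-2}\sum_{j:\,c_j(s)>0}c_j(s)^{q-2}\dot c_j(s)^2.$$
The last sum is positive, continuous and $1$-periodic. So the expression is bounded below by a positive constant.

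Uniformly in $n$, we have $U=u+O(1/K)$ and $\dot U=a\dot c+O(1/K)$. At each $s$ only four coordinates are involved, and $\nabla^2\Phi$ is uniformly continuous on $\{4\le\|u\|_q\le5\}\subset\mathbb R^4$. Thus $\langle\dot W(s),\dot U(s)\rangle\ge2c_1$ for some $c_1>0$ and all large $K$. Both $\|\dot U\|_q$ and $\|\dot W\|_p$ are bounded, which gives (C.2).

Moreover, $\|\dot U(s)-\dot U(t)\|_q=O(|s-t|+1/K)$. So there is a constant $\varepsilon_0>0$ such that $\langle\dot W(s),\dot U(t)\rangle\ge c_1$ whenever $|s-t|\le2\varepsilon_0$ and $K$ is large. Integration proves (C.3) for $s\le s_k+\varepsilon_0$.

*Distant points.* For $s\ge t$, let $\Gamma(t,s)=\sum_jc_j(t)c_j(s)^{q-1}$. By log-concavity, $c_j(s)/c_j(t)$ is non-decreasing in $j$ on the support of $c(t)$. Two non-decreasing functions have non-negative covariance, so
$$\partial_t\Gamma(t,s)=\sum_{j:\,c_j(t)>0}c_j(t)^q\,\frac{\dot c_j(t)}{c_j(t)}\Big(\frac{c_j(s)}{c_j(t)}\Big)^{q-1}\ge0.$$

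For $s>t$, strict log-concavity gives $c(s)\ne c(t)$, and hence $\Gamma(t,s)<1$ by Hölder's inequality. Also, $\Gamma(t,s)=0$ for $s\ge t+3$, and $\Gamma(t+1,s+1)=\Gamma(t,s)$. By compactness, $1-\Gamma$ is bounded below by a positive constant on $\{s\ge t+\varepsilon_0\}$.

Using $\dot u=a(\dot c-c/K)$ and $\alpha(s)\le\alpha(t)$, we obtain on this set
$$\big\langle J(u(s))-J(u(t)),\dot u(t)\big\rangle=a(t)\Big[\alpha(s)\,\partial_t\Gamma(t,s)+\frac{\alpha(t)-\alpha(s)\Gamma(t,s)}K\Big]\ge\frac{c_2}K$$
for a constant $c_2>0$. Take $t=s_k$. Replacing $J(u(s))$ by $W(s)$ and $\dot u(s_k)$ by $\dot U_k$ changes the left-hand side by $O(h)$, uniformly in $n$. Since $c_2/K=c_2nh$, a large constant $n$ gives (C.3). $\square$

### C.2 The Objective

We join the origin to the path with two further segments. Set
$$U_{-2}=0,\qquad U_{-1}=\mathbf e_0+c(0),\qquad U_k=U(s_k)\quad(0\le k\le N),$$
and let $W_k=J(U_k)$. We use consecutive blocks of iterations $I_{-1},I_0,\dots,I_N$, starting at $t=1$, with lengths $\lambda_k=\sum_{t\in I_k}\eta_t$. Put $\mu=3C_1/c_1\ge3$.

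**Lemma C.2.** *We can choose the blocks and a convex piecewise linear $\tilde f\ge0$ with the following properties.*

*(i) During $I_k$, the dual iterates for $\tilde f$ move along the segment from $U_{k-1}$ to $U_k$, and the last step of the block ends exactly at $U_k$.*

*(ii) The function $\tilde f$ is differentiable at every iterate, all its slopes have $\ell_1$-norm at most $1$, and $\tilde f(W_N)=0$.*

*(iii) The length $\lambda_1$ does not depend on $K$, $\lambda_1\ge\lambda_{-1}+\lambda_0$, and $\mu\lambda_k\le\lambda_{k+1}\le(\mu+1)\lambda_k$ for $k\ge1$.*

*Proof.* Once $\lambda_1\ge\eta_1$ is fixed, the later blocks can be chosen as in (iii), because $\eta_t\le\eta_1$ and $\sum_t\eta_t=\infty$. The first three blocks are chosen below. The *planned iterates* are those obtained by using the slope $-(U_k-U_{k-1})/\lambda_k$ throughout $I_k$. They satisfy (i).

*The main pieces.* For $k\ge1$, put $\pi_k=h/\lambda_k$, and let $\pi(s)=\pi_k$ on $(s_{k-1},s_k]$. Define
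$$\varphi(s)=\int_s^K\pi(t)\langle\dot W(t),\dot U(t)\rangle\,dt,\qquad\ell_k(w)=\varphi(s_k)-\pi_k\langle w-W_k,\dot U_k\rangle.$$
The piece $\ell_k$ has the planned slope, and $\ell_k(W(s))=\varphi(s)$ on $[s_{k-1},s_k]$.

For $s>s_k$, the geometric decay of $\pi$ gives $\int_{s_k}^s\pi\le2\mu^{-1}\pi_k\min\{s-s_k,h\}$. By (C.2) and (C.3),
$$\varphi(s)-\ell_k(W(s))\ge\pi_k\big(c_1-2C_1/\mu\big)\min\{s-s_k,h\}>0.$$
For $s<s_{k-1}$, (C.2) gives
$$\varphi(s)-\ell_k(W(s))\ge\pi_k(c_1\mu-C_1)(s_{k-1}-s)>0.$$
Add the piece $\ell_{N+1}=0$, and note that $\varphi>0$ on $[0,K)$. Among $\ell_1,\dots,\ell_{N+1}$, the unique largest at $W(s)$ for $s\in(s_{k-1},s_k)$ is $\ell_k$. At $W_0$ it is $\ell_1$. At $W_k$ with $k\ge1$, exactly $\ell_k$ and $\ell_{k+1}$ are largest.

*The two initial pieces.* For $k=-1,0$, let
$$\ell_k(w)=-\lambda_k^{-1}\langle w-W_k,U_k-U_{k-1}\rangle.$$
By strict monotonicity of $J$, $\ell_k$ is positive at the planned iterates of $I_k$. We check that it is non-positive on the rest of the path that follows.

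The zeroth coordinate of $W(s)$ is $4^{q-1}\|U(s)\|_q^{2-q}$. Since $\|U(s)\|_q\le\|U_0\|_q$, it is at least the zeroth coordinate of $W_0$, which is at least $2$. Hence $\ell_0(W(s))\le0$. All coordinates of $W(s)$ are non-negative and $\langle W_{-1},U_{-1}\rangle=2^{2/q}\le2$, so also $\ell_{-1}(W(s))\le0$.

On the segment from $U_{-1}$ to $U_0$, we have
$$\langle J(y\mathbf e_0+c(0)),U_{-1}\rangle=(y^q+1)^{\frac{2-q}q}(y^{q-1}+1),\qquad1\le y\le4.$$
The derivative has the sign of $y^q+q-1-(q-2)y$, which is at least $2y$. Hence $\ell_{-1}\le0$ on this segment as well.

*Choice of the first blocks.* The whole primal path lies in the ball of radius $5$. On this ball, $|\ell_0|=O(1/\lambda_0)$ and $\max_{k\ge1}|\ell_k|=O(1/\lambda_1)$, uniformly in $K$. Choose $\lambda_{-1}$, $\lambda_0$ and $\lambda_1$ in turn so large that

- all slopes have $\ell_1$-norm at most $1$;
- for $k=-1,0$, the piece $\ell_k$ exceeds every later piece at the finitely many planned iterates of $I_k$;
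- $\lambda_1\ge\lambda_{-1}+\lambda_0+\eta_1$.

These choices do not depend on $K$, since $U_{-1}$ and $U_0$ do not.

*Breaking ties.* Add $k\iota$ to $\ell_k$ for $1\le k\le N+1$, where $\iota>0$ is small enough to preserve the finitely many strict comparisons at planned iterates and at $W_N$. Each tie is now won by the later piece. Let $\tilde f$ be the maximum of all pieces, minus $(N+1)\iota$.

At each planned iterate of $I_k$, only piece $k$ is active. By induction, the true iterates are the planned ones. At $W_N$ only the constant piece is active, so $\tilde f(W_N)=0$ and the iterates stay there. $\square$

### C.3 The Embedding

**Lemma C.3.** *For $K\ge11$ and $d\ge9K$, there are vectors $x,\xi_0,\dots,\xi_{K+2}\in\mathbb R^d$ of unit $q$-norm such that, with $\zeta_j=J(\xi_j)$:*

*(i) for $1\le j\le K$, the vectors $\xi_0,\xi_j,\xi_{j+1},\xi_{j+2}$ have disjoint supports;*

*(ii) $\langle\zeta_i,\xi_j\rangle$ equals $1$ if $i=j$ and $0$ otherwise;*

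*(iii) $\langle\zeta_j,x\rangle$ equals $0$, $b_p$ or $-b_p$ according as $j\equiv0$, $1$ or $2\pmod 3$, where*
$$b_p=2^{-1/q}\,\frac{2^{q-1}-2}3\Big(\frac3{2^q+2}\Big)^{1/p}.$$

*Proof.* Let $m$ be minimal with $3^m\ge K$, so that $3^{m+1}+1\le9K$. Choose three disjoint sets of coordinates $E_0,E_1,E_2$, each identified with $\mathbb F_3^m$. Let $\xi_0$ be a coordinate vector outside them.

The space $\mathbb F_3^m$ has $(3^m-1)/2\ge\lceil(K+2)/3\rceil$ linear hyperplanes. Assign to each $j\ge1$ a hyperplane in $E_{j\bmod3}$, using none twice. Let $\xi_j$ equal $2\nu$ on this hyperplane, $-\nu$ on the rest of $E_{j\bmod3}$, and $0$ elsewhere, where $3^{m-1}(2^q+2)\nu^q=1$. This gives unit norms and (i).

The indicators of two distinct hyperplanes are independent under the uniform distribution on $\mathbb F_3^m$, and each $\xi_j$ with $j\ge1$ has mean zero. This gives (ii).

For $j\ge1$, the coordinates of $\zeta_j$ sum to $3^{m-1}(2^{q-1}-2)\nu^{q-1}$. Taking $x=(2\cdot3^m)^{-1/q}(\mathbf 1_{E_1}-\mathbf 1_{E_2})$ gives (iii). $\square$

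*Proof of Theorem 4.* Define $P:\mathbb R^d\to\mathbb R^{K+3}$ by $(Pw)_j=\langle w,\xi_j\rangle$, and let $f=\tilde f\circ P$. Since $\|P^\top g\|_q\le\|g\|_1$, the function $f$ is $1$-Lipschitz.

Every point $u$ of the dual path is non-negative and supported on coordinate $0$ and at most three consecutive further coordinates. By Lemma C.3(i) and (ii),
$$\|P^\top u\|_q=\|u\|_q,\qquad J(P^\top u)=\sum_jJ(u)_j\zeta_j,\qquad PJ(P^\top u)=J(u).$$
By induction, the dual iterates for $f$ are the images under $P^\top$ of those for $\tilde f$. In particular, $f$ is differentiable at every iterate. It vanishes at $J(P^\top U_N)$, which has norm at most $5$.

Take $T=1+\max I_N$. Lemma C.2(iii) and $N=nK^2$ give $\tau_T\le C_\eta\exp(C_pK^2)$.

For each integer $s\in[0,K]$, the point $w^{(s)}=J(P^\top u(s))$ is an iterate. By (C.1), it equals a multiple of $\zeta_0$ plus
$$2^{-1/p}\alpha(s)\,(\zeta_{s+1}+\zeta_{s+2}).$$
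Put $\alpha_0=2^{-1/p}5^{2-q}e^{1-q}$. For $0\le s<K$,
$$\|w^{(s)}-w^{(s+1)}\|_p\ge\langle w^{(s)}-w^{(s+1)},\xi_{s+1}\rangle\ge\alpha_0.$$
This proves (a) for any $\epsilon_p\le\alpha_0$.

Now let $p<2$, so that $q>2$ and $b_p>0$. By Lemma C.3(iii), the prediction $\langle w^{(s)},x\rangle$ is at most $-\alpha_0b_p$ when $s\equiv1\pmod3$, and at least $\alpha_0b_p$ when $s\equiv2\pmod3$. This gives at least $2\lfloor K/3\rfloor-1\ge K/3$ flips.

It remains to treat the averages. Fix an integer $s\in[1,K]$, and let $k=s/h$ and $t=\max I_k$. For $0\le l<k$, the iterates of $I_{k-l}$ lie within $O((l+1)h)$ of $w^{(s)}$, and their total weight in $\bar w_t$ is at most $\mu^{-l}$. The two initial blocks have total weight at most $\mu^{1-k}$. Since $\mu\ge3$ and $k\ge1/h$, we obtain
$$\|\bar w_t-w^{(s)}\|_p=O(h).$$
For $K$ large, this is at most $\alpha_0b_p/2$. Part (b) follows with $\epsilon_p=\alpha_0\min\{1,b_p/2\}$. $\square$
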